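# Anonymous Recommendations by Counting Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a known binary matrix, describing the tastes of $n$ users, are dealt to the users in a hidden random order. An algorithm queries one entry at a time until it has found a liked item for everyone. Uitto and Wattenhofer showed that the greedy algorithm for Min Sum Set Cover, which offers the items to all users in one fixed order, is a 20-approximation for this problem. We give a short, self-contained proof with the ratio 16. Its only probabilistic step compares two executions in which two users have exchanged their rows. A further calculation lowers the ratio to $9\ln 3<10$.

## 1 Introduction

An algorithm that uncovers its input piece by piece can let every answer guide the next question. It is natural to ask how much this freedom is worth, since a strategy fixed in advance is usually easier to find and to run.

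Uitto and Wattenhofer [8] raised this question for the *anonymous* recommendation problem. Here, the algorithm knows the list of all tastes in a population, but not who has which, and it must recommend to every user some item that she likes. Adaptivity helps, because a taste that has been traced to one user can be ruled out for the others. An *oblivious* algorithm ignores such clues and walks every user through the same list of items. Choosing the best list is the Min Sum Set Cover (**mssc**) problem. The main theorem of [8] states that the greedy list costs at most 20 times as much as the best adaptive algorithm.

The proof in [8], the only one that we know of, tracks the knowledge of the adaptive algorithm. It maintains a bipartite graph of the assignments that are still consistent with the answers. It then bounds conditional probabilities by counting perfect matchings in this graph, and uses an amortization scheme to limit the progress of each round.

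We show that there is no need to track this knowledge. For any two tastes, with probability at least $1/2$, the user who has one of them is offered an item that suits the other. Adding this up over pairs gives the required lower bound on the number of queries, and the standard analysis of the greedy algorithm finishes the proof. The argument occupies Section 4 and the proof of Theorem 2, and it relies on no outside result.

## 2 Related Work

The ratio 4 of the greedy algorithm for **mssc** is implicit in the work of Bar-Noy, Bellare, Halldórsson, Shachnai, and Tamir [3]. Feige, Lovász, and Tetali [4] proved it by shrinking one histogram until it fits inside another. Uitto and Wattenhofer used the oblivious optimum as a benchmark for algorithms that know nothing about the matrix [7], and then extended the histogram argument to the anonymous problem [8]. We keep their plan of first bounding the cost of an arbitrary group of users and then comparing with the greedy algorithm. Our contribution is the proof of the first part. The second part is the argument of [4], written as a sum.

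Pairing inputs that are hard to tell apart is the idea behind the adversary methods of Ambainis [2] and Aaronson [1]. The closest use of it that we know is by Mande, Sanyal, and Zamaraev [5, Theorem 3.4 and Remark 3.5], who showed that learning a permutation matrix takes $\Omega(n^2)$ randomized queries. They pair matrices that differ by one swap and charge each pair to the first query that separates it. Section 4 adapts this kind of count to arbitrary matrices. In our setting, a pair may never be separated, since two users can be satisfied by the same item. We therefore stop at the first item that *either* of the two users likes. A swap of two users also appears in [8, Lemma 1], where it serves to count the perfect matchings of the consistency graph.

For the identity matrix, the problem is that of fitting $n$ keys to $n$ locks. Marchal [6] computed that opening the locks one by one takes $n(n+3)/4$ trials on average. Our lower bound matches this value exactly.

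## 3 Model

We use the model of [8]. There are a set $U$ of $n$ users and a collection $V$ of $n$ binary preference vectors, indexed by $m$ items. Two vectors with the same entries count as different members of $V$. A vector $v$ *likes* item $b$ if $v(b)=1$, and every vector likes some item. A bijection $\pi:U\to V$, called the permutation, is drawn uniformly at random. We call $\pi^{-1}(v)$ the *owner* of $v$.

An algorithm is given $U$ and $V$, but not $\pi$. In a *query*, it recommends an item $b$ to a user $u$ and learns whether $\pi(u)$ likes $b$. If so, $u$ is *satisfied*. Both $u$ and $b$ may depend on all earlier answers and on random bits that are independent of $\pi$. We write $\mathrm{cost}(A)$ for the expected number of queries that algorithm $A$ makes until every user is satisfied. An algorithm is a *$c$-approximation* if, on every input, its cost is at most $c\cdot\mathrm{cost}(A)$ for every algorithm $A$.

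**Definition 1.** *The popularity of an item in $R\subseteq V$ is the number of vectors in $R$ that like it.*

## 4 Counting the Queries

In this section, we show that a group of vectors without a popular item is expensive for every algorithm. For the rest of the paper, fix an input and an arbitrary algorithm $A$ of finite cost. Let $t(v)$ be the expected number of queries that $A$ makes to the owner of $v$, so that
$$\mathrm{cost}(A)=\sum_{v\in V}t(v).$$

**Definition 2.** *Vector $v$ meets vector $w$ in an execution of $A$ if the owner of $v$ is at some point recommended an item that $w$ likes. The probability of this event is denoted by $p(v,w)$.*

Since every user is eventually satisfied, $p(v,v)=1$.

**Lemma 1.** *For distinct $v,w\in V$, we have $p(v,w)+p(w,v)\ge 1/2$.*

*Proof.* Fix the random bits of $A$. As the cost is finite, almost every choice of the bits makes $A$ terminate on all permutations. Partition the permutations into pairs $\{\pi,\pi'\}$, where $\pi'$ is obtained from $\pi$ by exchanging the owners of $v$ and $w$. It suffices to show that in at least one of the two executions of each pair, $v$ meets $w$ or $w$ meets $v$.

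Consider one pair, and let $u$ and $u'$ be the two owners. Call a query *critical* if it recommends to $u$ or $u'$ an item that $v$ or $w$ likes. Both executions contain a critical query, because $u$ gets satisfied. Every noncritical query has the same answer under $\pi$ and $\pi'$: if it goes to $u$ or $u'$, the answer is 0, and all other users keep their vectors. Hence, the two executions make the same queries up to and including the first critical one.

By symmetry, assume that this query recommends to $u$ an item that $w$ likes. In one of the two executions $u$ owns $v$, and in that execution $v$ meets $w$. □

**Theorem 1.** *Let $R\subseteq V$ consist of $r\ge1$ vectors, and suppose that every item has popularity at most $k$ in $R$. Then*
$$\sum_{v\in R}t(v)\ \ge\ \frac{r(r+3)}{4k}.$$
*In particular, some $v\in R$ has $t(v)\ge r/(4k)$.*

*Proof.* One query to the owner of $v$ makes $v$ meet at most $k$ members of $R$. Taking expectations gives $k\,t(v)\ge\sum_{w\in R}p(v,w)$. We sum over $v\in R$ and apply Lemma 1 to each pair of distinct vectors:
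$$k\sum_{v\in R}t(v)\ \ge\ \sum_{v,w\in R}p(v,w)\ \ge\ r+\frac12\binom r2\ =\ \frac{r(r+3)}4. \qquad\square$$

The corresponding bound in [8] is $r^2/(5k)$. The constant 4 is best possible. Indeed, take the identity matrix and $R=V$, so that $k=1$. Serving the users one by one, and trying only items that have not yet satisfied anyone, costs $\sum_{\ell=1}^n(\ell+1)/2=n(n+3)/4$.

## 5 The Greedy mssc Algorithm

We now compare $A$ with the greedy algorithm, stated as Algorithm 1. Ties may be broken arbitrarily. The sets $R_i$ are computed from $V$ alone, and the users who are unsatisfied at the start of step $i$ are exactly the owners of the vectors in $R_i$.

**Algorithm 1** Greedy **mssc** algorithm

```
R_1 := V
for steps i = 1, 2, ... as long as R_i is nonempty do
    Let b_i be an item of maximum popularity in R_i.
    Recommend b_i to every unsatisfied user.
    R_{i+1} := the vectors in R_i that do not like b_i
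end for
```

**Theorem 2.** *The greedy* **mssc** *algorithm is a 16-approximation, and hence a 20-approximation, for the anonymous recommendation problem.*

*Proof.* Let $r_i=|R_i|$ and $k_i=r_i-r_{i+1}\ge1$. The greedy algorithm makes $\sum_i r_i$ queries. By the choice of $b_i$, every item has popularity at most $k_i$ in $R_i$, and thus in every subset of $R_i$. Number the vectors so that $t(v_1)\ge\dots\ge t(v_n)$.

Consider a step $i$ and one of the $k_i$ integers $j$ with $r_{i+1}<j\le r_i$. Discard from $R_i$ all vectors of index less than $\lceil j/2\rceil$. At least $r_i/2$ vectors remain, so by Theorem 1 one of them has $t(v)\ge r_i/(8k_i)$. Its index is at least $\lceil j/2\rceil$, and therefore
$$\frac{r_i}{k_i}\ \le\ 8\,t(v_{\lceil j/2\rceil}).$$
Every $j\in\{1,\dots,n\}$ belongs to exactly one step. Summing over $j$ gives
$$\sum_i r_i\ =\ \sum_i\ \sum_{r_{i+1}<j\le r_i}\frac{r_i}{k_i}\ \le\ 8\sum_{j=1}^n t(v_{\lceil j/2\rceil})\ \le\ 16\,\mathrm{cost}(A). \qquad\square$$

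### 5.1 A Smaller Constant

The proof of the theorem of [8] is now complete. It used only the largest term of the sum in Theorem 1. Keeping the whole sum gives a better ratio.

**Theorem 3.** *The greedy* **mssc** *algorithm is a $(9\ln3)$-approximation for the anonymous recommendation problem, where $9\ln 3<9.89$.*

*Proof.* We keep the notation of the previous proof and set $f(x)=t(v_{\lceil x\rceil})$ for $0<x\le n$. The function $f$ is nonnegative and nonincreasing, and its integral is $\mathrm{cost}(A)$.

Fix a step $i$ and an integer $0\le a<r_i$. List the members of $R_i$ by increasing index, so that the $\ell$-th member has index at least $\ell$. Applying Theorem 1 to the last $r_i-a$ members yields
$$\int_a^{r_i}f(x)\,dx\ =\ \sum_{\ell=a+1}^{r_i}t(v_\ell)\ \ge\ \frac{(r_i-a)^2}{4k_i}.$$
This also holds for $a=r_i$. Between consecutive integers, the integral is affine in $a$ and the right-hand side is convex, so the bound on the integral holds for all real $a\in[0,r_i]$. With $a=r_i/3$, we obtain for every $x\in(r_{i+1},r_i]$ that
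$$\frac{r_i}{k_i}\ \le\ 9\int_{1/3}^1 f(\theta r_i)\,d\theta\ \le\ 9\int_{1/3}^1 f(\theta x)\,d\theta .$$
Integrating over this interval of length $k_i$ and summing over the steps gives
$$\sum_i r_i\ \le\ 9\int_{1/3}^1\int_0^n f(\theta x)\,dx\,d\theta\ \le\ 9\int_{1/3}^1\frac{\mathrm{cost}(A)}{\theta}\,d\theta\ =\ 9\ln3\cdot\mathrm{cost}(A). \qquad\square$$
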